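# A DIMENSION BARRIER FOR DETERMINISTIC STEP CONTROLS IN STOCHASTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well step functions on $N$ intervals approximate the optimal cost of a stochastic optimal control problem with deterministic controls, without convexity or monotonicity. The state lies in $\mathbb R^d$ and the control in a compact subset of $\mathbb R^m$. The data have mixed derivatives of order $r\ge4$ in the state and $s\ge1$ in the control. For uniformly elliptic diffusions with bounded coefficients and a smooth, rapidly decreasing initial density, we prove that the worst-case order is exactly $\min\{2,\kappa\}$, where $\kappa=(d+2r+2sd/m)/(d+2)$. The lower bound holds for every time mesh. The upper bound holds on the uniform mesh, with a logarithmic factor when $\kappa=2$. For $r=4$, $s=1$, and $m=d$, second order holds for $d\le5$ and fails for $d\ge7$. Degenerate examples show that second order can also fail with a deterministic initial state and a unique, continuous optimal control.

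**Key words.** stochastic optimal control, deterministic controls, piecewise constant approximation, lower bounds, vector balancing

**AMS subject classifications.** 49M25, 60H35, 65K10, 93E20

## 1. Introduction.

Many planning problems under uncertainty require the control to be fixed before the noise is observed. They lead to stochastic optimal control problems (SOCPs) with deterministic controls. A numerical method for such a problem usually begins by replacing the control set $K$ with a set $K_N$ of step functions on a mesh of size $\Delta t=T/N$. No later stage of the method can recover the resulting loss

$$\mathcal E_N=\min_{u\in K_N}J(u)-\inf_{u\in K}J(u).$$

Gong, Liu, Tang, Zhao, and Zhou [5], following [3], analyzed a gradient projection method of this type. They obtain first order convergence of the controls when $J'$ is Lipschitz and uniformly monotone, and when the optimal control $u^*$ and $J'(u^*)$ are Lipschitz in time. They work in one dimension and indicate that the framework extends to several.

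Their hypotheses give $\mathcal E_N=\mathcal O(\Delta t^2)$. Indeed, if $\Pi$ denotes averaging over the mesh intervals, then

$$J(\Pi u^*)-J(u^*)\le\big(J'(u^*)-\Pi J'(u^*),\,\Pi u^*-u^*\big)+C\|\Pi u^*-u^*\|^2=\mathcal O(\Delta t^2).$$

Conversely, uniform monotonicity turns second order for the cost into first order for the control. The statement about the cost remains meaningful without monotonicity, which is hard to verify for nonlinear dynamics. We ask how much of it survives.

The closest earlier results fall into three groups.

(i) Under coercivity or regularity of the optimal control, second order estimates are available; see, e.g., [2] for ordinary differential equations and [6] for a stochastic transport problem.

(ii) Without such hypotheses, rounding gives first order for ordinary differential equations [18], and it extends to evolution equations [7]. Pietrus and Veliov [16] studied switched linear systems. Veliov [19] obtained orders above one for reachable sets of control-affine systems under additional conditions.

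(iii) For adapted controls, rates are given in [10, 8, 17]. There, order one is the most that can be expected even for smooth data [8].

To our knowledge, the sharp order for deterministic controls of diffusions has not been determined. We determine it for uniformly elliptic problems with a smooth initial density (Assumption 2.1). It equals $\min\{2,\kappa\}$, where

$$\kappa=\frac{d+2\nu}{d+2},\qquad \nu=r+\frac{sd}{m}.\tag{1}$$

The analysis in [5] uses four derivatives of the coefficients in the state and one in the control. For $r=4$, $s=1$, and $m=d$, formula (1) gives $\kappa=(d+10)/(d+2)$. Within our class, monotonicity is therefore unnecessary for second order when $d\le5$, and up to a logarithm when $d=6$. It cannot be dropped when $d\ge7$, and the order tends to one as $d\to\infty$.

Several tools are borrowed. Bumps missed by a finite sample are standard in quadrature lower bounds [14], and our duality estimates are of the type used in [15]. Varying the durations of a step control is classical in second order optimality theory [1]. The rounding combines a theorem of Kulkarni, Reis, and Rothvoss [12] with repeated halving, as in [13, 4]. Lemma 4.2 adapts the innovations method of linear estimation [9].

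Section 2 fixes the class of problems. Section 3 constructs the main example, and section 4 proves the matching estimate. Section 5 contains further examples, and section 6 lists what remains open.

## 2. Problem setup.

Let $\mathcal C\subset\mathbb R^m$ be nonempty and compact, and let $K$ be the set of measurable maps $u:[0,T]\to\mathcal C$. The state and the cost are

$$dx_t=b(x_t,u(t))\,dt+\sigma(x_t,u(t))\,dW_t,\qquad J(u)=\mathbb E\Big[\int_0^Tf(x_t,u(t))\,dt+g(x_T)\Big].\tag{2}$$

Here $x_t\in\mathbb R^d$, and $x_0$ is independent of the Brownian motion $W$. We write

$$a=\tfrac12\sigma\sigma^\top,\qquad L_v=a(\cdot,v):D^2+b(\cdot,v)\cdot\nabla,\qquad\langle x\rangle=(1+|x|^2)^{1/2}.$$

The $N$ intervals of the uniform mesh are called *cells*. The set $K_N$ consists of the controls that are constant on each cell. Fix integers $r\ge4$ and $s\ge1$.

**Assumption 2.1.**

- *The derivatives $\partial_x^{\mu}\partial_v^{\mu'}$ of $b,\sigma,f$ exist and are continuous for $|\mu|\le r$, $|\mu'|\le s$. Locally uniformly in $v\in\mathbb R^m$, those of $b,\sigma$ are bounded and those of $f$ grow at most polynomially in $x$.*
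- *The function $g$ is $C^5$, and its derivatives up to order five grow at most polynomially.*
- *The matrix $a$ is uniformly positive definite on $\mathbb R^d\times\mathcal C$.*
- *The initial state has a density $\rho_0$ in the Schwartz class.*

We do not assume that $\mathcal C$ or $J$ is convex, or that an optimal control exists. The initial state in [5] is deterministic; lower bounds for that case appear in section 5.

Positive constants $c,C$ depend only on $T,\mathcal C,d,m,r,s$ and the bounds in Assumption 2.1.

## 3. The lower bound.

Our example asks for the largest variance of a martingale. The optimal cost is approached by switching among all control values so quickly that the diffusivity averages to a constant. With few switches, the diffusivity retains spatial oscillations. Mass then gathers where diffusion is slow, and variance is lost.

**Theorem 3.1.** *Let $d,m,s\ge1$ and $r\ge4$. There is a problem satisfying Assumption 2.1, with $T=1$, $\mathcal C=[0,1]^m$, $b=0$, $f=0$, and $g(x)=-|x|^2/(2d)$, such that*

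$$J(u)-\inf_KJ\ge c\,\frac{N^{-\kappa}}{\log^4(2N)}\tag{3}$$

*for every $N\ge1$ and every step control $u$ with at most $N$ pieces, on any mesh. If the problem may depend on $N$, with uniform bounds in Assumption 2.1, the logarithm can be omitted.*

*Proof. Step 1: the coefficient.* For $l\ge1$, divide $[0,1]^m$ into a family $\mathcal D_l$ of $2^{lm}$ equal cubes, and put $M_l=2^{lm/d}$. Take a nonzero $\chi\in C_c^\infty((0,1)^m)$ with $0\le\chi\le1$. Let $\chi_D$ be its rescaled copy on $D\in\mathcal D_l$, with integral $\bar\chi_l=2^{-lm}\int\chi$.

Order the points of $\{1,2,\dots\}^d$ by increasing norm. Assign those with ranks in $[2^{lm},2^{lm+1})$ to the cubes of $\mathcal D_l$. This gives distinct frequencies $\omega_D$ with $cM_l\le|\omega_D|\le CM_l$. The functions $e_D(x)=\sqrt2\cos(2\pi\omega_D\cdot x)$ are orthonormal on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Define

$$\Phi(x,v)=\sum_{l\ge1}\varepsilon_l\sum_{D\in\mathcal D_l}\big(\chi_D(v)-\bar\chi_l\big)e_D(x),\qquad\varepsilon_l=c_0\,l^{-2}M_l^{-\nu}.\tag{4}$$

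The bumps of one level have disjoint supports, and $2^{lm}\bar\chi_l\le1$. Hence the required mixed derivatives of level $l$ are bounded by

$$C\varepsilon_lM_l^r2^{ls}=Cc_0l^{-2}.$$

Choose $c_0$ so that $|\Phi|\le\frac12$. Note that $\Phi$ has mean zero in $x\in\mathbb T^d$ and also in $v\in\mathcal C$.

Let $\sigma=\sqrt{2(1+\Phi)}\,\mathrm{Id}$. Let $\rho_0$ be the indicator of the unit cube convolved with a smooth, compactly supported probability density. Then Assumption 2.1 holds, and $x_0$ is uniform modulo $\mathbb Z^d$.

*Step 2: an identity for the cost.* Write $\Phi_t=\Phi(\cdot,u(t))$, and let $1+\eta_t$ be the density of $x_t$ modulo $\mathbb Z^d$. The Fokker–Planck equation is

$$\partial_t\eta=\Delta\big((1+\Phi_t)\eta+\Phi_t\big),\qquad\eta_0=0.\tag{5}$$

Itô's formula gives

$$J(u)=J_0-\int_0^1\!\!\int_{\mathbb T^d}\Phi_t\eta_t,\qquad J_0=-\frac{\mathbb E|x_0|^2}{2d}-1.$$

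Testing (5) with $(-\Delta)^{-1}\eta$, we obtain

$$J(u)-J_0=\tfrac12\|(-\Delta)^{-1/2}\eta_1\|_{L^2}^2+\int_0^1\!\!\int_{\mathbb T^d}(1+\Phi_t)\eta_t^2\ \ge\ \tfrac12\int_0^1\|\eta_t\|_{L^2}^2\,dt.\tag{6}$$

We claim that $\inf_KJ=J_0$. Let $P:[0,1]\to[0,1]^m$ be a continuous curve carrying Lebesgue measure to Lebesgue measure, such as a Peano curve. For $u(t)=P(nt\bmod1)$, the function $Y_t=\int_0^t\Phi_\tau\,d\tau$ vanishes at multiples of $1/n$. Thus $\|\Delta Y_t\|_\infty\le C/n$.

Now $\partial_t(\eta-\Delta Y)=\Delta((1+\Phi_t)\eta)$. Testing with $(-\Delta)^{-1}(\eta-\Delta Y)$ gives

$$\int_0^1\!\!\int_{\mathbb T^d}(1+\Phi_t)\,\eta\,(\eta-\Delta Y)\le0.$$

Hence $\|\eta\|_{L^2((0,1)\times\mathbb T^d)}\le C/n$, and $J(u)\to J_0$.

*Step 3: step controls.* Let $u$ have at most $N$ pieces. Take the least $l$ such that $2^{lm}\ge8$ and $M_l^{d+2}\ge8N$. Then $M_l^{d+2}\le CN$ and $l\le C\log(2N)$.

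Divide $[0,1]$ into $n=\lceil M_l^2\rceil$ equal intervals. At least half of them overlap at most

$$2(1+N/n)\le2^{lm-1}$$

pieces of $u$. On such an interval $I$, at least $2^{lm-1}$ cubes $D\in\mathcal D_l$ satisfy $\chi_D(u(t))=0$ a.e. For these cubes, $(\Phi_t,e_D)=-\varepsilon_l\bar\chi_l$ on $I$.

Choose $\varphi\in C_c^\infty(I)$ with $0\le\varphi\le1$, $\int\varphi\ge|I|/2$, and $|\varphi'|\le C/|I|$. Testing (5) with $\varphi e_D$ gives

$$\varepsilon_l\bar\chi_l\int_I\varphi=\int_I\Big[\varphi\,\big((1+\Phi_t)\eta_t,e_D\big)-\frac{\varphi'}{4\pi^2|\omega_D|^2}(\eta_t,e_D)\Big]dt.$$

Here $|\varphi'|\le C|\omega_D|^2$. We square, apply the Cauchy–Schwarz inequality, and sum over these cubes by Bessel's inequality. The result is

$$\int_I\|\eta_t\|_{L^2}^2\,dt\ge c\,|I|\,\varepsilon_l^2\,2^{-lm}.$$

Summing over the intervals and using (6), we find

$$J(u)-J_0\ge c\,l^{-4}M_l^{-(d+2\nu)},$$

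which is (3). For the last assertion, keep only this level $l$ in (4) and omit the factor $l^{-2}$. ∎

*Remark 3.2.* The denominator $d+2$ has a simple meaning. There are about $M^d$ modes of frequency $M$, and they relax in time $M^{-2}$. Averaging all of them out takes about $M^{d+2}$ switches.

The infimum in this example is not attained, since $\eta=0$ would force $\Phi_t=0$. Example 3 below has an optimal control.

## 4. Error estimates.

Throughout this section Assumption 2.1 holds. We shall show that $\mathcal E_N\le C\delta_N$, where

$$\delta_N=\begin{cases}N^{-2},&\kappa>2,\\ N^{-2}\log^2(2N),&\kappa=2,\\ N^{-\kappa},&\kappa<2.\end{cases}$$

We start from a nearly optimal step control with arbitrarily many pieces and move it to the uniform mesh by a random change of time.

A *speed* is a step function $\lambda\ge0$ with $\int_0^T\lambda=T$. We always write $w=\lambda-1$. Let $u$ be a step control that is constant on consecutive intervals $S_1,\dots,S_n$, called *arcs*. By subdividing, we assume that each arc lies in one cell. The control $u_\lambda$ takes the same values in the same order, with durations $\int_{S_i}\lambda$.

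### 4.1. Preliminary results.

We use the following result [12, Theorem 1]. For any finite sequence of vectors in a Euclidean unit ball, there are random signs such that every signed partial sum $X$ satisfies

$$\mathbf E\exp\big((X,y)^2/100\big)\le2\qquad\text{for all unit vectors }y.$$

In particular, $\mathbf E(X,y)^2\le100|y|^2$ for all $y$. Multiplying by one independent fair sign makes every sign centered. The symbol $\mathbf E$ always refers to this auxiliary randomness.

**Lemma 4.1.** *Let $u$ be a step control, and let $\psi$ map $\mathcal C$ into the unit ball of a Hilbert space. There is a random speed, with finitely many possible values, such that $u_\lambda\in K_N$, $w$ has mean zero on each cell, and*

$$\mathbf E\Big(\int_Iw(t)\,(\psi(u(t)),y)\,dt\Big)^2\le C\Delta t^2|y|^2,\tag{7}$$

$$\mathbf E\Big(\int_0^Tw(t)e(t)\,dt\Big)^2\le C\Delta t\int_0^Te(t)^2\,dt\tag{8}$$

*for every interval $I$, vector $y$, and function $e\in L^2(0,T)$.*

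*Proof.* Put $\pi_i=|S_i|/\Delta t$ and $\psi_i=\psi(u|_{S_i})$. We construct random $\zeta_i\in\{0,1\}$, with exactly one nonzero value per cell, such that for all $i_0$, $y$, and real $e_i$,

$$\mathbf E\Big(\sum_{i\le i_0}(\zeta_i-\pi_i)(\psi_i,y)\Big)^2\le C|y|^2,\qquad\mathbf E\Big(\sum_i(\zeta_i-\pi_i)e_i\Big)^2\le C\sum_i\pi_ie_i^2.\tag{9}$$

The possible laws of $\zeta$ form a compact set. By approximation, we may therefore assume that all $2^q\pi_i$ are integers for some $q$.

List the indices in increasing order, repeating $i$ exactly $2^q\pi_i$ times. Given a list with $2^l$ entries per cell, split it into consecutive pairs $(i_k,i_k')$. Apply the quoted theorem to the vectors

$$5^{-1/2}(\psi_{i_k}-\psi_{i_k'},\,\mathbf e_k),$$

where $\mathbf e_k$ denotes the $k$th coordinate vector. Retain $i_k$ if the resulting sign $\epsilon_k$ is positive, and retain $i_k'$ otherwise. Do this for $l=q,\dots,1$.

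Let $\pi^l$ be $2^{-l}$ times the vector of multiplicities at stage $l$. Then $\pi^q=\pi$, $\mathbf E\pi^l=\pi$, and

$$\pi^{l-1}-\pi^l=2^{-l}\sum_k\epsilon_k(\mathbf e_{i_k}-\mathbf e_{i_k'}).$$

Set $\zeta=\pi^0$. At most one pair straddles $i_0$, so stage $l$ contributes at most $C2^{-l}|y|$ to the $L^2$ norm of the first sum in (9). Its contribution to the second sum has second moment at most

$$C4^{-l}\,\mathbf E\sum_k(e_{i_k}-e_{i_k'})^2\le C2^{-l}\sum_i\pi_ie_i^2.$$

Summing the $L^2$ norms over $l$ proves (9).

Finally, let $\lambda=\zeta_i/\pi_i$ on $S_i$. An integral in (7) over $[0,t]$ is $\Delta t$ times a convex combination of two partial sums from (9). This proves (7). For (8), let $e_i$ be the average of $e$ on $S_i$. ∎

Call a family $(y_i)$ in a Hilbert space a *Bessel family* if $\sum_i(y_i,z)^2\le C|z|^2$ for all $z$. The next lemma bounds a nonnegative quadratic form by tail sums.

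**Lemma 4.2.** *Let $p_1,\dots,p_n$ be vectors in a Hilbert space, and let $\mathcal A$ be a bounded operator. Suppose that the symmetric matrix given by $k_{ij}=(p_i,\mathcal Ap_j)$ for $i\le j$ is nonnegative on vectors with sum zero. Then there are a Bessel family*

$$y_i\in\operatorname{span}\{p_j,\mathcal A^*p_j:j\le i\}$$

*and numbers $c_i$ with $\sum c_i^2\le C$ such that, whenever $\sum w_j=0$,*

$$\sum_{i,j}k_{ij}w_iw_j\le\sum_i\Big(\sum_{j\ge i}w_j\big[(y_i,p_j)+c_i\big]\Big)^2.\tag{10}$$

*The constants depend only on $\|\mathcal A\|$ and $|p_1|$.*

*Proof.* The matrix $\tilde k_{ij}=k_{ij}-k_{1i}-k_{1j}+k_{11}$ is positive semidefinite. Put

$$\hat p_i=\big(p_i-p_1,\ (p_1,\mathcal A(p_1-p_i))\big),\qquad\hat q_j=\hat p_j+(\mathcal Ap_j,\,1).$$

Choose vectors $z_i$ with Gram matrix $\tilde k_{ij}+(\hat p_i,\hat p_j)$. Then $(z_i,z_j)=(\hat p_i,\hat q_j)$ for $i\le j$. Moreover, $\mathcal Sz_i=\hat p_i$ defines a linear contraction on the span of the $z_i$.

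Apply the Gram–Schmidt process to $z_1,\dots,z_n$, obtaining $o_1,\dots,o_n$, with $o_i=0$ if $z_i$ depends on its predecessors. We have $(o_i,z_j)=0$ for $j<i$, and $(o_i,z_j)=(\mathcal So_i,\hat q_j)$ for $j\ge i$. Therefore

$$\sum_{i,j}k_{ij}w_iw_j\le\Big|\sum_jw_jz_j\Big|^2=\sum_i\Big(\sum_{j\ge i}w_j(\mathcal So_i,\hat q_j)\Big)^2.$$

Write $\mathcal So_i=(o_i',o_i'')$. Then $(\mathcal So_i,\hat q_j)=(y_i,p_j)+c_i$, where

$$y_i=(\mathrm{Id}+\mathcal A^*)o_i'-o_i''\mathcal A^*p_1,\qquad c_i=-(o_i',p_1)+o_i''\big(1+(p_1,\mathcal Ap_1)\big).$$

The stated bounds follow from $\sum_i(\mathcal So_i,z)^2\le|z|^2$. ∎

From now on, let $M=2^{k_*}$ with $k_*=\lfloor(\log_2N)/(d+2)\rfloor$. By (1),

$$\Delta t^2+M^{2-2\nu}\Delta t\le C\delta_N.\tag{11}$$

We split the data into a part suited to (7) and a small part suited to (8).

**Lemma 4.3.** *There are $\gamma>0$, independent of $N$, a number $\Lambda$ with $\Lambda^2\Delta t^2\le C\delta_N$, and a map $\psi$ from $\mathcal C$ into the unit ball of a separable Hilbert space with the following property. Each component $F$ of $(a,b,f)$ splits as $F=F^\flat+F^\sharp$, where, for $|\mu|\le2$ and $v\in\mathcal C$,*

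$$\partial_x^\mu F^\flat(x,v)=(\psi(v),\phi_{F,\mu}(x)),\qquad|\phi_{F,\mu}(x)|\le C\Lambda\langle x\rangle^\gamma,\tag{12}$$

$$|\partial_x^\mu F^\sharp(x,v)|\le CM^{|\mu|-\nu}\langle x\rangle^\gamma.\tag{13}$$

*Proof.* Multiply $F$ by a smooth cutoff in $v$ that equals one on $\mathcal C$. Take its Littlewood–Paley decomposition $\sum_{k,l\ge0}F_{kl}$, with frequencies of size $2^k$ in $x$ and $2^l$ in $v$. For some $\gamma_0\ge0$,

$$|\partial_x^\mu F_{kl}(x,v)|\le C2^{-k(r-|\mu|)-ls}\langle x\rangle^{\gamma_0}.$$

Put $\gamma=\gamma_0+d$. Let $F^\sharp$ be the sum over $k>k_*$ and $l>k_*d/m$. This gives (13).

Let $G=\partial_x^\mu F_{kl}$ be one of the remaining blocks. It is band limited, so for a fixed Schwartz function $\Theta$,

$$G(x,v)=\int\big[\langle y\rangle^{-\gamma}G(y,v)\big]\big[\langle y\rangle^\gamma2^{kd}\Theta(2^k(x-y))\big]\,dy.$$

The two factors have $L^2(dy)$ norms at most $C2^{-k(r-2)-ls}$ and $C2^{kd/2}\langle x\rangle^\gamma$. The same argument in the variable $v$, with weight $\langle\cdot\rangle^m$, replaces $2^{kd/2}$ by $2^{lm/2}$. Thus

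$$G(x,v)=(\psi_{kl}(v),\phi_{kl}(x)),\qquad|\psi_{kl}|\le1,\qquad|\phi_{kl}(x)|\le C\Lambda_{kl}\langle x\rangle^\gamma,$$

where

$$\Lambda_{kl}=2^{-k(r-2)-ls}\min\{2^{kd/2},2^{lm/2}\}.$$

Let $\Lambda$ be the sum of $\Lambda_{kl}$ over the remaining blocks. Take the direct sums of $(\Lambda_{kl}/\Lambda)^{1/2}\psi_{kl}$ and of $(\Lambda/\Lambda_{kl})^{1/2}\phi_{kl}$. A further normalized direct sum over the finitely many pairs $(F,\mu)$ gives (12).

It remains to bound $\Lambda$. If $\kappa>2$, then $(r-2)/d+s/m>1/2$. Choose $\theta\in[0,1]$ with $\theta d/2<r-2$ and $(1-\theta)m/2<s$. Bounding the minimum by the corresponding geometric mean gives $\Lambda\le C$.

If $\kappa\le2$, then $2s<m$. Summing first over $l$ gives

$$\Lambda\le C\sum_{k\le k_*}2^{k(d+4-2\nu)/2}+CM^{(d+4-2\nu)/2}.$$

Since $d+4-2\nu=(d+2)(2-\kappa)$, we have $\Lambda^2\Delta t^2\le C\delta_N$ in every case. ∎

### 4.2. The effect of a change of time.

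We need the standard energy estimate for parabolic equations; see, e.g., [11]. Let $\mathcal L_t$ be a uniformly elliptic operator in nondivergence form, piecewise constant in $t$, with coefficients bounded in $W^{\max\{k,1\},\infty}$. The solution of $\partial_tz=\mathcal L_tz+F$ satisfies

$$\sup_t\|z_t\|_{H^{k+1}}^2+\int_0^T\|z_t\|_{H^{k+2}}^2dt\le C\Big(\|z_0\|_{H^{k+1}}^2+\int_0^T\|F_t\|_{H^k}^2dt\Big).\tag{14}$$

The constant does not depend on the time regularity of the coefficients. By conjugation, the estimate also holds with any power of $\langle x\rangle$ as a weight.

Fix a step control $u$. Let $\rho_t$ be the density of $x_t$, and let $V_t(x)$ be the expected remaining cost from $(t,x)$. Put

$$\alpha(t,v)=L_v^*\rho_t,\qquad\beta(t,v)=L_vV_t+f(\cdot,v).$$

We abbreviate $\alpha_t=\alpha(t,u(t))$, $\beta_t=\beta(t,u(t))$, and $L_t=L_{u(t)}$. Then $\partial_t\rho=\alpha$, $\partial_tV=-\beta$, and $V_T=g$.

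Let $\varpi=\langle x\rangle^{-\gamma'}$, with $\gamma'$ sufficiently large. For $k=0,2$, let $\mathcal H_k$ have the norm

$$\|z\|_k^2=\sum_{|\mu|\le k}\|\varpi\,\partial^\mu z\|_{L^2}^2.$$

Denote by $\|\cdot\|_{k*}$ the dual norm for the $L^2$ pairing $\langle\cdot,\cdot\rangle$.

Apply (14) to $V$ with $k=4$ and to $\rho$ with $k=2$. Uniformly in $u$, each function $z$ in the list

$$\varpi,\qquad\varpi\,\partial^\mu V\quad(|\mu|\le4),\qquad\varpi^{-1}\partial^\mu\rho\quad(|\mu|\le2)$$

satisfies

$$\sup_t\|\langle x\rangle^\gamma z_t\|_{L^2}+\int_0^T\|\langle x\rangle^\gamma\partial_tz_t\|_{L^2}\,dt\le C.\tag{15}$$

The functions $\alpha,\beta$ are linear in $(a,b,f)$ once $\rho,V$ are fixed. Lemma 4.3 therefore splits them as $\alpha^\flat+\alpha^\sharp$ and $\beta^\flat+\beta^\sharp$. Define

$$Z^\flat=(\alpha^\flat,\beta^\flat)\in\mathcal H_0^*\times\mathcal H_2,$$

$$Z^\sharp=(\alpha^\sharp,\,M^2\alpha^\sharp,\,\beta^\sharp,\,M^2\beta^\sharp)\in\mathcal H_0^*\times\mathcal H_2^*\times\mathcal H_2\times\mathcal H_0.$$

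Assumption 2.1, (13), and (15) give

$$|Z^\sharp_t|\le CM^{2-\nu}\le C,\qquad|Z^\flat_t|\le C.\tag{16}$$

Group consecutive cells into $M^2$ *windows*, each of length comparable to $M^{-2}$. Let $\mathcal I$ consist of the windows and one additional member $I_0=[0,T]$. Set $Z_{I_0}=Z^\flat$, and set $Z_I=(Z^\flat,Z^\sharp)$ for a window $I$. With $\xi_I(t)=(t-\inf I)/|I|$, define

$$p(t)=\Big(|I|^{1/2}\,\mathbf 1_I(t)\,\xi_I(t)^n\,Z_I(t)\Big)_{I\in\mathcal I,\ n=0,1,2}.$$

This Hilbert space valued function is bounded by $C$ and is uniformly continuous on each arc.

**Lemma 4.4.** *Suppose that $J(u_\lambda)\ge J(u)$ for every speed $\lambda$. There is an operator $\mathcal A$, block diagonal with respect to $I\in\mathcal I$ and with $\|\mathcal A\|\le C$, such that*

$$Q(w)=2\iint_{t<t'}w(t)w(t')\,\big(p(t),\mathcal Ap(t')\big)\,dt\,dt'\tag{17}$$

*is nonnegative on step functions of mean zero. Moreover,*

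$$J(u_\lambda)-J(u)\le Q(w)+C\Delta t^2\tag{18}$$

*for every speed for which $w$ has mean zero on each cell.*

*Proof.* On each window, let $\bar\alpha$ and $\bar\beta$ be the averages of $w\alpha^\sharp$ and $w\beta^\sharp$. Define

$$A_t=\int_0^t(w\alpha-\bar\alpha),\qquad B_t=\int_t^T(w\beta-\bar\beta).$$

Write $A=A^\flat+A^\sharp$ and $B=B^\flat+B^\sharp$, where $A^\flat_t=\int_0^tw\alpha^\flat$ and $B^\flat_t=\int_t^Tw\beta^\flat$. All these quantities are linear in $w$. Put

$$\mathcal N(w)=\int_0^T\Big(\|A^\flat\|_{0*}^2+\|A^\sharp\|_{0*}^2+\|\bar\alpha\|_{2*}^2+\|B^\flat\|_2^2+\|B^\sharp\|_2^2+\|\bar\beta\|_0^2\Big)dt.$$

We also use

$$\tilde A_t=A_t-\int_0^tw\bar\alpha,\qquad\tilde B_t=B_t-\int_t^Tw\bar\beta,$$

which satisfy $w\alpha=\partial_t\tilde A+\lambda\bar\alpha$ and $w\beta=-\partial_t\tilde B+\lambda\bar\beta$.

*Step 1: an expansion of the cost.* Let $\rho_t+\ell_t$ be the density under $u_\lambda$ at time $\int_0^t\lambda$. Then

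$$\partial_t\ell=\lambda L_t^*\ell+w\alpha,\qquad\ell_0=0.$$

Differentiating $\langle\rho+\ell,V\rangle$ and then integrating by parts in time gives

$$\begin{aligned}J(u_\lambda)-J(u)&=\int_0^Tw\langle\rho+\ell,\beta\rangle\\&=\int_0^Tw\langle\rho,\beta\rangle+\int_0^Tw\langle\alpha,\tilde B\rangle+\int_0^T\lambda\langle\ell,L_t\tilde B+\bar\beta\rangle.\end{aligned}\tag{19}$$

We estimate $\ell$ by duality. Let $R$ solve $-\partial_tR=\lambda(L_tR+\varphi)$ with $R_T=0$. In the changed time, (14) with $k=0$ gives $\int\lambda\|R\|_2^2\le C\int\lambda\|\varphi\|_0^2$. Also,

$$\int_0^T\lambda\langle\ell,\varphi\rangle=\int_0^Tw\langle\alpha,R\rangle=\int_0^T\lambda\big(\langle\tilde A,L_tR+\varphi\rangle+\langle\bar\alpha,R\rangle\big).$$

Hence $\int\lambda\|\ell\|_{0*}^2\le C\int\lambda(\|\tilde A\|_{0*}^2+\|\bar\alpha\|_{2*}^2)$. The last term of (19) is thus bounded in absolute value by

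$$C\int_0^T\lambda\Big(\|\tilde A\|_{0*}^2+\|\bar\alpha\|_{2*}^2+\|\tilde B\|_2^2+\|\bar\beta\|_0^2\Big)dt.\tag{20}$$

*Step 2: small changes of speed.* Let $w$ be any step function of mean zero. Apply (19) and (20) to the speeds $1+\epsilon w$, and let $\epsilon\to0$ through both signs. The hypothesis on $u$ gives

$$\int_0^Tw\langle\rho,\beta\rangle=0,\qquad\int_0^Tw\langle\alpha,B\rangle+C\mathcal N(w)\ge0.\tag{21}$$

*Step 3: speeds with mean one on each cell.* For such a speed, $\int|w|\le2\Delta t$ on each cell. By (16), $\|\bar\alpha\|_{0*}+\|\bar\beta\|_2\le C$. Since $\bar\alpha$ and $\bar\beta$ are constant on cells,

$$\|\tilde A-A\|_{0*}+\|\tilde B-B\|_2\le C\Delta t,\qquad\|\tilde B_t-B_t\|_0\le2\Delta t\,\|\bar\beta_t\|_0.$$

The oscillations on a cell of $A$ in $\mathcal H_0^*$ and of $B$ in $\mathcal H_2$ are also at most $C\Delta t$. It follows that both (20) and $|\int w\langle\alpha,\tilde B-B\rangle|$ are at most $C\mathcal N(w)+C\Delta t^2$. By (19) and the equality in (21),

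$$J(u_\lambda)-J(u)\le\int_0^Tw\langle\alpha,B\rangle+C\mathcal N(w)+C\Delta t^2.\tag{22}$$

*Step 4: the form $Q$.* Integration by parts gives

$$\int_0^Tw\langle\alpha^\sharp,B^\flat\rangle=\int_0^Tw\langle A^\sharp,\beta^\flat\rangle+\int_0^T\langle\bar\alpha,B^\flat\rangle.$$

The last integral is at most $\mathcal N(w)$. For a sufficiently large constant $C_1$, set

$$Q(w)=\int_0^Tw\big(\langle\alpha^\flat,B^\flat\rangle+\langle\alpha,B^\sharp\rangle+\langle A^\sharp,\beta^\flat\rangle\big)dt+C_1\mathcal N(w).$$

Then (21) gives nonnegativity, and (22) gives (18).

It remains to check the representation (17). The terms containing $\langle\alpha^\flat,B^\flat\rangle$, $\|A^\flat\|_{0*}^2$, and $\|B^\flat\|_2^2$ form the block $I_0$. On $t<t'$, their kernels are bounded bilinear forms in $Z_t^\flat,Z_{t'}^\flat$, multiplied by $1$, $T-t'$, and $t$, respectively.

For $t$ in a window $I$,

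$$(A_t^\sharp,-B_t^\sharp)=\int_I\big(\mathbf 1_{\{t'<t\}}-\xi_I(t)\big)\,w(t')\,(\alpha_{t'}^\sharp,\beta_{t'}^\sharp)\,dt'.$$

All the other terms therefore split over windows. Their kernels on $t<t'$ are bounded bilinear forms in $Z_I(t),Z_I(t')$, multiplied by polynomials of degree at most two in each of $\xi_I(t),\xi_I(t')$. They carry the following prefactors:

- $M^{-2}$ for the two remaining pairings;
- $|I|$ for the squared norms of $A^\sharp$ and $B^\sharp$;
- $M^{-4}|I|^{-1}$ for the squared norms of $\bar\alpha$ and $\bar\beta$.

Each prefactor is at most $C|I|$. This proves (17) with $\|\mathcal A\|\le C$. ∎

### 4.3. The estimate of the cost.

**Lemma 4.5.** *Let $u$ and $Q$ be as in Lemma 4.4. Choose the random speed of Lemma 4.1 with the map $\psi$ of Lemma 4.3. Then $\mathbf EQ(w)\le C\delta_N$.*

*Proof.* Subdivide the arcs into short intervals with midpoints $t_1<t_2<\cdots$. Let $w_j$ be the integral of $w$ over the $j$th interval, and put $p_j=p(t_j)$.

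The symmetric kernel of $Q$ is uniformly continuous on each product of two arcs. Hence its matrix $k_{ij}$ at the midpoints is nonnegative on vectors with sum zero. Also, $\sum k_{ij}w_iw_j\to Q(w)$ under refinement. Since $w$ has finitely many possible values, it suffices to bound $\mathbf E\sum k_{ij}w_iw_j$ uniformly in the subdivision.

Apply Lemma 4.2. The resulting $y_i,c_i$ are deterministic. Since $|\sum_{j\ge i}w_j|\le2\Delta t$, the numbers $c_i$ contribute at most $C\Delta t^2$ in (10).

Because $\mathcal A$ is block diagonal, $y_i$ has no component in windows after the one containing $t_i$. The sum $\sum_{j\ge i}w_jp_j$ has no component in earlier windows. Only this one window and $I_0$ therefore contribute to the $i$th term.

Since $\sum_{I\in\mathcal I}|I|=2T$, it is enough to prove

$$\sum_{i:\,t_i\in I}\mathbf E\Big(y_i,\sum_{j\ge i,\ t_j\in I}w_j\,\xi_I(t_j)^nZ_I(t_j)\Big)^2\le C\delta_N\tag{23}$$

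for each $I\in\mathcal I$, each $n\le2$, and every deterministic Bessel family $(y_i)$. We treat $Z^\sharp$ and $Z^\flat$ separately.

The component $Z^\sharp$ occurs only when $I$ is a window. Apply (8) to each term, and sum using the Bessel property. By (16) and (11), the contribution is at most

$$C\Delta t\,|I|\,M^{4-2\nu}\le C\Delta t\,M^{2-2\nu}\le C\delta_N.$$

For $Z^\flat$, embed $\mathcal H_0^*\times\mathcal H_2$ isometrically into a finite product of copies of $L^2(\mathbb R^d)$. By Leibniz's rule and (12), each component of $\xi_I(t)^nZ^\flat_t$ is a sum of boundedly many functions of the form

$$x\longmapsto z_t(x)\,\big(\psi(u(t)),\phi(x)\big),\qquad|\phi(x)|\le C\Lambda\langle x\rangle^\gamma.$$

Here $z$ satisfies (15) on $I$, because $\xi_I^n$ is bounded by one and has total variation at most one there.

First suppose that $z$ is independent of $t$, and let $I_i$ be arbitrary deterministic intervals. Use (7), and then apply the Bessel property to each coordinate of $\phi$. We obtain

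$$\begin{aligned}\sum_i\mathbf E\Big(\int_{I_i}w(t)\Big(\psi(u(t)),\int y_iz\phi\,dx\Big)dt\Big)^2&\le C\Delta t^2\sum_i\Big|\int y_iz\phi\,dx\Big|^2\\&\le C\Lambda^2\Delta t^2\,\|\langle x\rangle^\gamma z\|_{L^2}^2.\end{aligned}\tag{24}$$

In general, write $z_{t_j}=z_{\inf I}+\int_{\inf I}^{t_j}\partial_\tau z_\tau\,d\tau$. For fixed $i$ and $\tau$, the conditions $j\ge i$, $t_j\in I$, and $t_j>\tau$ select consecutive short intervals. Thus (24) applies to $z_{\inf I}$ and to each $\partial_\tau z_\tau$.

Minkowski's inequality and (15) now bound the contribution of $Z^\flat$ by $C\Lambda^2\Delta t^2\le C\delta_N$. This proves (23). ∎

**Theorem 4.6.** *Under Assumption 2.1, $\mathcal E_N\le C\delta_N$ for every $N\ge1$.*

*Proof.* By the usual stability estimate for (2), $J$ is continuous under convergence of controls in measure. Step controls are dense in $K$ for this convergence. Given $\epsilon>0$, we may therefore choose a step control with cost at most $\inf_KJ+\epsilon$.

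Keep its ordered values, and minimize $J$ over the compact simplex of their durations. Delete the pieces of zero duration, and subdivide the others at the mesh points. The resulting control $u$ satisfies $J(u)\le\inf_KJ+\epsilon$. It also satisfies $J(u_\lambda)\ge J(u)$ for every speed, since a speed only changes durations.

Lemmas 4.1, 4.4, and 4.5 give a random $u_\lambda\in K_N$ with

$$\mathbf EJ(u_\lambda)\le\inf_KJ+\epsilon+C\delta_N.$$

The constant does not depend on $u$ or on its number of pieces. Some realization satisfies the same bound, and we let $\epsilon\to0$. ∎

**Corollary 4.7.** *Let Assumption 2.1 hold with $\kappa>2$; this inequality is automatic if $d\le4$ or $m\le2$. Suppose that $J(u)-J(u^*)\ge c\|u-u^*\|^2$ on $K$ for some $u^*\in K$ and some seminorm. Then every minimizer $u^{*,N}$ over $K_N$ satisfies $\|u^{*,N}-u^*\|=\mathcal O(\Delta t)$.*

These statements concern global minimizers over $K_N$. Without monotonicity, a gradient projection iteration need not find one. The lower bounds apply to every method whose output is a step control.

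## 5. Further examples.

**Example 1.** Order two cannot be exceeded. Take $T=1$, $\mathcal C=[0,1]^m$, any Schwartz initial density, and

$$b(x,v)=(v_1,0,\dots,0),\qquad\sigma=\mathrm{Id},\qquad f(x,v)=\tfrac12v_1^2-x_1,\qquad g=0.$$

Assumption 2.1 holds for all $r,s$, and

$$J(u)-\inf_KJ=\frac12\int_0^1\big(u_1(t)-(1-t)\big)^2dt.$$

On a mesh with lengths $h_1,\dots,h_N$, this is at least $\sum h_i^3/24\ge1/(24N^2)$.

Together with Theorems 3.1 and 4.6, this proves the claim of the introduction. *The supremum of the exponents $\theta$ such that $\mathcal E_N=\mathcal O(N^{-\theta})$ for all problems satisfying Assumption 2.1 is $\min\{2,\kappa\}$.*

**Example 2.** The bound (3) also holds with a deterministic initial state, at the price of one additional coordinate that records time.

Let $H_t$ be the heat kernel of $\Delta$ on $\mathbb T^d$. Choose a smooth $\zeta:\mathbb R\to[0,1]$ that equals one for $t\le1/3$ and zero for $t\ge2/3$. Put

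$$\varrho_t=1+\zeta(t)(H_t-1),\qquad b(t,\cdot)=\zeta'(t)\,\frac{\nabla(-\Delta)^{-1}(H_t-1)}{\varrho_t},$$

with $b=0$ where $\zeta'=0$. This drift is smooth with bounded derivatives, and $\partial_t\varrho=\Delta\varrho-\operatorname{div}(b\varrho)$.

Choose a smooth $\vartheta:\mathbb R\to[0,1]$ that equals zero for $t\le1$ and one for $t\ge2$. Consider

$$dx_t=b(t,x_t)\,dt+\sqrt{2\big(1+\vartheta(t)\Phi(x_t,u(t))\big)}\,dW_t,\qquad x_0=0,$$

with $T=3$ and the cost of Theorem 3.1. The control has no effect before time one, when the state is uniform modulo $\mathbb Z^d$.

Step 2 of that proof applies on $[1,3]$ with $\vartheta\Phi$ in place of $\Phi$. Step 3 applies on $[2,3]$. We obtain (3) for an autonomous problem in $\mathbb R^{d+1}$.

**Example 3.** Second order can fail even when the optimal control is unique and continuous.

Construct $\Phi$ by (4) with a dimension $q$ in place of $d$. Choose $\vartheta_1\in C_c^\infty(0,1)$ and $0\le\vartheta_2\in C_c^\infty(1,2)$ with $\int\vartheta_1^2=\int\vartheta_2=1$. With $P$ as in section 3, set

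$$u^*(t)=P\Big(\int_0^t\vartheta_2\Big),\qquad0\le t\le2.$$

The graph of $u^*$ is compact. It is therefore the zero set of a smooth function $\Psi\ge0$ that is constant outside a compact set. Starting from zero, consider

$$d\xi_t=\vartheta_1(t)\,dW_t,\qquad dy_t=\vartheta_2(t)\Phi(\xi_t,u(t))\,dt,\qquad dz_t=\Psi(t,u(t))\,dt,$$

with $\mathcal C=[0,1]^m$ and $J(u)=\mathbb E[y_2^2+z_2]$. Including time, the state has dimension $d=q+3$. The coefficients have bounded mixed derivatives of orders $r$ and $s$.

We have $J\ge0$, and $J(u^*)=0$ because $\Phi$ has mean zero in $v$. The term $z_2$ forces every minimizer to equal $u^*$ a.e.

Suppose that $u$ takes at most $N$ values. Choose the least $l$ with $2^{lm}\ge2N$. At least half the bumps of level $l$ are missed by $u$. For each of them, the $e_D$ coefficient of

$$\xi\longmapsto\int_1^2\vartheta_2(t)\Phi(\xi,u(t))\,dt$$

is $-\varepsilon_l\bar\chi_l$. The density of the Gaussian vector $\xi_1$ modulo $\mathbb Z^q$ is bounded below by a positive constant. Hence Bessel's inequality gives

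$$J(u)\ge c\,\varepsilon_l^22^{-lm}\ge c\,\frac{N^{-1-2s/m-2r/(d-3)}}{\log^4(2N)}.$$

For $r=4$, $s=1$, and $m=d$, the order is below two once $d\ge13$.

Examples 2 and 3 have a deterministic initial state, a convex control set, and a quadratic terminal cost. They satisfy the multidimensional form of the standing assumption in [5].

## 6. Conclusion.

For uniformly elliptic SOCPs with a smooth initial density, as in Assumption 2.1, deterministic step controls approximate the optimal cost with worst-case order exactly $\min\{2,\kappa\}$. Second order needs no monotonicity when $\kappa>2$. When $\kappa<2$, no choice of mesh restores it.

We have not determined whether the logarithm at $\kappa=2$ is necessary. For degenerate noise or a deterministic initial state we have proved only lower bounds, and the exact order in those classes remains open.
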